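# THE EXACT COST OF AVERAGING ε-SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Section 1 recalls the ε-subgradient method with sequential averages, whose step sizes $\rho_s$ and averaging weights $\delta_s$ tend to zero, with $\sum\rho_s=\infty$. Nurminski showed that a fixed oracle error ε gives accuracy ε when $\rho_s/\delta_s\to0$. We ask what happens when this ratio does not vanish. Accuracy means the worst value of $\liminf f(x^s)-\inf f$, over convex functions bounded below and runs whose ε-subgradients have norm at most $L$.

Section 2 derives inequalities for time averages of weighted sums of ε-subgradients.

Section 3 gives the exact answer. If $\rho_s/\delta_s\to\tau<\infty$, the accuracy is the largest root of $a^2(a-\varepsilon)=\varepsilon\tau L^2(2a-\varepsilon)$. For $\tau>0$ and small ε this is about $L\sqrt{2\varepsilon\tau}$. If the ratio tends to infinity, the steps vary regularly, and the errors satisfy $\varepsilon_s\rho_s/\delta_s\to\kappa$, the accuracy is $L\sqrt{2\kappa}$. The Euclidean norm in the plane is a worst case in both regimes.

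Section 4 treats any fixed averaging kernel with finite mean. For small ε the error is amplified by at least the reciprocal of the weight kept by the current ε-subgradient. For log-convex kernels this factor is exact, and the accuracy is determined for every $\varepsilon>0$ to within a factor $2/\sqrt3$.

## 1. INTRODUCTION

Let $f$ be a finite convex function on a Euclidean space. A vector $g$ belongs to the ε-subdifferential $\partial_\varepsilon f(x)$ if

$$f(p)\ge f(x)+\langle g,p-x\rangle-\varepsilon\qquad\text{for all }p$$

(see [2]). Such vectors arise when the inner problem of a minimax problem is solved with error ε. The plain subgradient method with vanishing steps passes this error on unchanged: it reaches the optimal value to within ε [3,4].

Nurminski [1] studied the method with sequential averages, now usually called momentum:

$$x^{s+1}=x^s-\rho_sz^s,\qquad z^{s+1}=z^s-\delta_s(z^s-g^s),\qquad g^s\in\partial_{\varepsilon_s}f(x^s).\tag{1}$$

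We allow arbitrary $x^0,z^0$ and always assume

$$\rho_s>0,\quad\rho_s\to0,\quad\sum\rho_s=\infty,\quad0<\delta_s<1,\quad\delta_s\to0 .$$

The ratio $\tau_s=\rho_s/\delta_s$ measures the inertia of the method. For bounded iterates and $\tau_s\to0$, Theorems 5 and 6 of [1] show that errors $\varepsilon_s\to0$ need no rate, and that a fixed error ε gives a subsequence which is ε-optimal in the limit. The proof uses the Lipschitz continuity of $\partial_\varepsilon f$ to show that $z^s$ is almost an ε-subgradient at $x^s$. This reasoning is not available when the inertia persists.

For exact subgradients, vanishing inertia is known to be unnecessary. The two-time-scale approach goes back to Gupal and Bazhenov [5], and Ruszczyński [6] treated proportional sequences $\rho_s,\delta_s$. Later analyses use an auxiliary sequence and compare $x^s$ with $x^{s-1}$; see [7,8,9], where the inertia may also grow. With $\varepsilon_s$-subgradients that comparison costs a term of order $\varepsilon_s/\delta_s$, so it gives no bound for a fixed error.

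Other work on inexact oracles concerns different settings. D'Antonio and Frangioni [10] study averaged approximate subgradients under rules that tie the step to the averaging weight. Devolder, Glineur and Nesterov [11] show that errors accumulate in fast gradient methods. Additive perturbations of the subgradient vector are treated in [12,13].

It is therefore natural to ask how much of the robustness found in [1] survives when the inertia does not vanish. We know of no earlier answer.

Fix $L>0$. A *run* is a solution of (1) with $\|g^s\|\le L$, for a finite convex function that is bounded below, in any dimension. Such a bound holds, for some $L$, if $f$ is Lipschitz or if $x^s$ and $\varepsilon_s$ are bounded. For given sequences $\rho_s,\delta_s,\varepsilon_s$ define the *accuracy*

$$A=\sup_{\text{runs}}\Big(\liminf_{s\to\infty}f(x^s)-\inf f\Big).$$

For $\varepsilon,m\ge0$ let $E(\varepsilon,m)$ be the largest real root $a$ of

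$$a^2(a-\varepsilon)=m(2a-\varepsilon).\tag{2}$$

For $a>\varepsilon$, the quotient $a^2(a-\varepsilon)/(2a-\varepsilon)$ increases strictly from $0$ to $\infty$ with $a$, and does not increase with ε. Thus $E$ is nondecreasing in both arguments, $E(\varepsilon,m)>\varepsilon$ for $m>0$, and

$$\max\{\varepsilon,\sqrt{2m}\}\le E(\varepsilon,m)\le\varepsilon+\sqrt{2m}.$$

We prove that

$$A=E\big(\lim\varepsilon_s,\ L^2\lim\varepsilon_s\tau_s\big)$$

if these limits are finite and $\tau_s$ either converges or tends to infinity under the regularity condition (I) below. So any positive limiting inertia turns a small error ε into an error of order $\sqrt\varepsilon$. For example, $\tau L^2=1$ and $\varepsilon=10^{-4}$ give $A\approx0.014$.

The mechanism is visible for $f(x)=L\|x\|$. An ε-subgradient may deviate from the radial direction by an angle of order $\sqrt{\varepsilon/f(x)}$. Its tangential part can then keep a point with inertia in orbit around the minimum.

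Several ideas are borrowed. The auxiliary sequence is of the kind used in [7,9]. Comparing a trajectory with its time shifts underlies the multipliers of Zames and Falb [14]. The angle estimate in Theorem 1 is that of Mandelstam and Tamm [15]. Goujaud, Taylor and Dieuleveut [16] used circular orbits against the heavy-ball method with exact gradients. Theorem 4 uses a lemma of Kaluza [17].

## 2. WEIGHTED SUMS AND THEIR TIME AVERAGES

We consider two regimes:

**(F)** $\tau_s\to\tau<\infty$;

**(I)** $\tau_s\to\infty$, $\ \rho_{s+1}/\rho_s=1+o(\delta_s)$, and $\delta_{s+1}/\delta_s=1+o(\delta_s)$.

Put

$$\lambda_s=\sum_{j\ge s}\rho_j\prod_{i=s}^{j-1}(1-\delta_i),\qquad w_s=\delta_s\lambda_{s+1},\qquad y^s=x^s-\lambda_sz^s .$$

The first two lemmas use only the recursions in (1) and the bound $\|g^s\|\le L$. These imply that $z^s$ is bounded.

**Lemma 1.** *Under (F) we have $\lambda_s\to\tau$, and under (I) we have $\lambda_s/\tau_s\to1$. In both cases $\sum\delta_s=\infty$, $w_s\to0$, $\sum w_s=\infty$, and*

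$$y^{s+1}=y^s-w_sg^s,\qquad\lambda_{s+1}-\lambda_s=w_s-\rho_s.\tag{3}$$

*Moreover $w_s/\rho_s\to1$ unless $\tau_s\to0$.*

Proof: Under (F), $\sum\delta_s=\infty$ because $\tau_s$ is bounded. Under (I) we have $\tau_{s+1}/\tau_s=1+o(\delta_s)$, so $\sum\delta_s<\infty$ would make $\tau_s$ bounded. Hence, for $\mu>0$ and large $s$, telescoping gives

$$\sum_{j\ge s}\delta_j\prod_{i=s}^{j-1}(1-\mu\delta_i)=1/\mu .$$

Taking $\mu=1$ shows that $\lambda_s$ is a weighted mean of the $\tau_j$ with $j\ge s$. This settles (F).

Under (I), fix $\theta\in(0,1)$. For large $i$,

$$1-(1+\theta)\delta_i\le(1-\delta_i)\tau_{i+1}/\tau_i\le1-(1-\theta)\delta_i .$$

Therefore $\tau_s/(1+\theta)\le\lambda_s\le\tau_s/(1-\theta)$ for large $s$.

Both identities (3) follow from $\lambda_s=\rho_s+(1-\delta_s)\lambda_{s+1}$. The remaining claims follow from $w_s/\rho_s=\lambda_{s+1}/\tau_s$ and $\sum_{j<s}w_j\ge\sum_{j<s}\rho_j-\lambda_0$. ∎

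Now take any steps $w_s>0$ with $w_s\to0$ and $\sum w_s=\infty$, and put $t_s=\sum_{j<s}w_j$. Let $K$ be a probability measure on $[0,\infty)$ with finite mean. Given $y^0$ and vectors $g^s$ with $\|g^s\|\le L$, set $g(t)=g^s$ on $[t_s,t_{s+1})$, set $g(t)=0$ for $t<0$, and define

$$y(t)=y^0-\int_0^tg(v)\,dv,\qquad\xi(t)=\int y(t-u)\,K(du).$$

We say that $(x^s,g^s)$ has *memory $K$* if $x^s-\xi(t_s)\to0$. Since $\xi'(t)=-\int g(t-u)K(du)$, the measure $K$ distributes weight among past vectors according to their age.

Let $K_\tau$ be the exponential distribution with mean τ, and let $K_0$ be the unit mass at $0$.

**Lemma 2.** *Under (F), method (1) has memory $K_\tau$, with the $w_s$ and $y^0$ of Lemma 1.*

Proof: By (3), $y(t_s)=y^s$. If $\tau=0$, then $x^s-y^s=\lambda_sz^s\to0$.

If $\tau>0$, put $\zeta(t)=\int g(t-u)K_\tau(du)$. Then

$$g=\zeta+\tau\zeta',\qquad\xi=y+\tau\zeta,\qquad\xi'=-\zeta.\tag{4}$$

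We have $\zeta(t_{s+1})=(1-\delta_s')\zeta(t_s)+\delta_s'g^s$, where $\delta_s'=1-e^{-w_s/\tau}=\delta_s(1+o(1))$. Consequently

$$\|z^{s+1}-\zeta(t_{s+1})\|\le(1-\delta_s)\|z^s-\zeta(t_s)\|+o(\delta_s).$$

Thus $z^s-\zeta(t_s)\to0$, and $x^s-\xi(t_s)=\lambda_sz^s-\tau\zeta(t_s)\to0$. ∎

Consider a sequence with memory $K$ such that $g^s\in\partial_{\varepsilon_s}f(x^s)$ and $\limsup\varepsilon_s\le\varepsilon$, where $f$ is convex and bounded below. Put $F_s=f(x^s)-\inf f$ and

$$\bar F=\limsup_{n\to\infty}\frac1{t_n}\sum_{s<n}w_sF_s .$$

Clearly $\liminf F_s\le\bar F$.

Choose $T_j\to\infty$ among the $t_n$ so that this upper limit is attained along $T_j$. For a bounded measurable function φ on the line, let $M[\varphi]$ be the limit of $T_j^{-1}\int_0^{T_j}\varphi$ along a fixed free ultrafilter. The functional $M$ is linear, positive and invariant under shifts. It vanishes on functions that tend to zero at $+\infty$, and on derivatives of bounded Lipschitz functions.

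For $u,h\ge0$ define

$$D(u)=M\big[\langle g(t),y(t-u)-y(t)\rangle\big],\qquad R(h)=M\big[\langle g(t),\xi(t-h)-y(t)\rangle\big].$$

**Lemma 3.** *The function $D$ is $L^2$-Lipschitz, $D(0)=0$, and $R(h)=\int D(h+u)K(du)$. Furthermore,*

$$\bar F\le R(0)+\varepsilon,\qquad R(h)\le R(0)+\varepsilon\quad\text{for all }h\ge0.\tag{5}$$

Proof: The finite-time averages that define $D$ are $L^2$-Lipschitz in $u$ and vanish at $0$. They therefore converge along the ultrafilter uniformly on bounded intervals. They are also bounded by $L^2u$, which is $K$-integrable. This proves the first statements.

Extend $x^s,F_s,\varepsilon_s$ to step functions $X(t),F(t),\varepsilon(t)$, using the values with index $0$ for $t<0$. Then $X(t)-\xi(t)\to0$. For any point $p$,

$$f(X)-f(p)\le\varepsilon(t)+\langle g,X-\xi\rangle+\langle g,\xi-y\rangle+\langle g,y-p\rangle .$$

The last term is $-\frac12\frac d{dt}\|y-p\|^2$, so its integral over $[0,T]$ is at most $\frac12\|y^0-p\|^2$. Averaging and letting $f(p)\to\inf f$ gives the first inequality in (5).

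Next,

$$\langle g(t),X(t-h)-X(t)\rangle\le F(t-h)-F(t)+\varepsilon(t).$$

Since $F\ge0$, the integral of $F(t-h)-F(t)$ over $[0,T]$ is at most $hF_0$. Averaging gives the second inequality. ∎

**Remark 1.** Our examples will follow periodic curves. Let $y_*$ be smooth and periodic, with $g_*=-y_*'$ bounded in norm by $L$, and let $\xi_*(t)=\int y_*(t-u)K(du)$. Take $y^0=y_*(0)$, and let $g^s$ be the mean of $g_*$ over $[t_s,t_{s+1}]$.

Then $y(t_s)=y_*(t_s)$, so $y(t)-y_*(t)\to0$. By dominated convergence, any corresponding sequence with memory $K$ satisfies

$$x^s-\xi_*(t_s)\to0,\qquad g^s-g_*(t_s)\to0.\tag{6}$$

The next lemma allows us to disregard the first steps of an example.

**Lemma 4.** *Let $f$ be convex and $L$-Lipschitz. A solution of (1) defined for $s\ge s_0$ extends to a run defined for all $s\ge0$.*

Proof: Given $x^{s+1}$ and $z^{s+1}$, let $x^s$ and $g^s\in\partial f(x^s)$ solve

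$$x^s+\frac{\rho_s\delta_s}{1-\delta_s}\,g^s=x^{s+1}+\frac{\rho_s}{1-\delta_s}\,z^{s+1}.$$

This is a proximal equation, so it has a solution. Set $z^s=(z^{s+1}-\delta_sg^s)/(1-\delta_s)$. Then (1) holds at step $s$, and we continue backwards. ∎

## 3. ACCURACY OF THE METHOD WITH SEQUENTIAL AVERAGES

We identify the plane with $\mathbb C$. For $f(x)=L|x|$,

$$g\in\partial_\varepsilon f(x)\iff|g|\le L\ \text{ and }\ L|x|-\langle g,x\rangle\le\varepsilon.\tag{7}$$

In other words, $g$ is an ε-optimal solution of the inner problem $\max_{|u|\le L}\langle u,x\rangle$.

**Theorem 1.** *Assume (F) and $\varepsilon_s\to\varepsilon<\infty$. Then*

$$A=E(\varepsilon,\varepsilon\tau L^2).$$

*More precisely, every run satisfies $\bar F\le E(\varepsilon,\varepsilon\tau L^2)$. For every $0<a<E(\varepsilon,\varepsilon\tau L^2)$ there is a run for $f(x)=L|x|$ in the plane with $f(x^s)\to a$.*

Proof: If $\tau=0$, then $R(0)=0$ and (5) gives $\bar F\le\varepsilon$. For $a<\varepsilon$, the constant sequence $x^s=a/L$, $z^s=g^s=0$ satisfies (1) for large $s$, and Lemma 4 applies. From now on let $\tau>0$.

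*Upper bound.* On bounded vector functions consider the semi-inner product $[\varphi,\psi]=M[\langle\varphi,\psi\rangle]$. Put $b=[\zeta,\zeta]$. Since $[\zeta,\zeta']=0$, (4) gives

$$R(0)=\tau[g,\zeta]=\tau b,\qquad b+\tau^2[\zeta',\zeta']=[g,g]\le L^2 .$$

By (5), it suffices to bound $a=\tau b+\varepsilon$, and we may assume $b>0$. Define $\omega\ge0$ by

$$b(1+\tau^2\omega^2)=L^2,$$

so that $[\zeta',\zeta']\le b\omega^2$.

The shifts $\zeta(\cdot-v)$ form a curve on the sphere of radius $\sqrt b$. By the Cauchy–Schwarz inequality, this curve is Lipschitz in $v$ with constant $\omega\sqrt b$. The angle between ζ and $\zeta(\cdot-v)$ is therefore at most $\omega v$, and

$$c(v):=[\zeta,\zeta(\cdot-v)]\ge b\cos\omega v\qquad\text{for }v\ge0,\ \omega v\le\pi.\tag{8}$$

Put $Z(t)=\xi(t-h)-\xi(t)=\int_0^h\zeta(t-v)\,dv$. Then $Z'=\zeta-\zeta(\cdot-h)$. By (4), (5) and integration by parts,

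$$\varepsilon\ge R(h)-R(0)=[\zeta,Z]-\tau[\zeta,Z']=\int_0^hc(v)\,dv+\tau c(h)-\tau b .$$

If $\omega=0$, the right side equals $bh$, which is impossible for large $h$. So $\omega>0$. Choose $h$ with $\omega h=\arctan(1/(\tau\omega))$. Then (8) gives

$$a\ge b\Big(\frac{\sin\omega h}\omega+\tau\cos\omega h\Big)=b\sqrt{\tau^2+\omega^{-2}} .$$

Squaring and substituting $\omega^2=(L^2-b)/(\tau^2b)$, we obtain $a^2(L^2-b)\ge\tau^2b^2L^2$. Since $\tau b=a-\varepsilon$, this is

$$a^2(a-\varepsilon)\le\varepsilon\tau L^2(2a-\varepsilon).$$

Hence $a\le E(\varepsilon,\varepsilon\tau L^2)$.

*Lower bound.* Given $a$ as in the statement, choose $\omega>0$ with

$$a=\frac{L^2}{\omega\sqrt{1+\tau^2\omega^2}} .$$

Apply Remark 1 to $g_*(t)=Le^{i\omega t}$ and $y_*=ig_*/\omega$. Generate $x^s,z^s$ by the recursions (1), starting from $x^0=y_*(0)$ and $z^0=0$. By Lemma 2, (6) holds with $\xi_*=y_*/(1+i\tau\omega)$. Therefore

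$$L|x^s|\to a,\qquad L|x^s|-\langle g^s,x^s\rangle\to\varepsilon':=a-\frac{\tau L^2}{1+\tau^2\omega^2}\in(0,a).$$

Substitution shows that $a^2(a-\varepsilon')=\varepsilon'\tau L^2(2a-\varepsilon')$. Thus $a=E(\varepsilon',\varepsilon'\tau L^2)$, and the monotonicity of $E$ forces $\varepsilon'<\varepsilon$. By (7), $g^s\in\partial_{\varepsilon_s}f(x^s)$ for all large $s$. Lemma 4 completes the proof. ∎

When the inertia grows without bound, discretization errors are multiplied by $\tau_s$, and we cannot simply pass to continuous time. We replace the time shift by a chain of auxiliary averages, for which the required sums telescope exactly.

**Theorem 2.** *Assume (I) and $\varepsilon_s\tau_s\to\kappa\in[0,\infty]$. Then*

$$A=L\sqrt{2\kappa}.$$

*More precisely, every run satisfies*

$$\limsup_{n\to\infty}\frac{\sum_{s<n}\rho_sF_s}{\sum_{s<n}\rho_s}\le L\sqrt{2\kappa}.$$

*For every $0<a<L\sqrt{2\kappa}$ there is a run for $f(x)=L|x|$ in the plane with $f(x^s)=a$ for all large $s$.*

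Proof: *Upper bound.* We may assume $\kappa<\infty$, so that $\varepsilon_s\to0$. Write $S_n=\sum_{s<n}\rho_s$ and $m_n[\varphi]=S_n^{-1}\sum_{s<n}\rho_s\varphi_s$. By (I), $\tau_{s+1}-\tau_s=o(\rho_s)$, and hence $\tau_n=o(S_n)$.

From (1),

$$2\rho_s\langle g^s-z^s,z^s\rangle=\tau_s(\|z^{s+1}\|^2-\|z^s\|^2)-\rho_s\delta_s\|g^s-z^s\|^2 .$$

Summation by parts shows that $m_n[\langle g-z,z\rangle]\to0$. Since $\|g-z\|^2=\|g\|^2-\|z\|^2-2\langle g-z,z\rangle$, it follows that

$$\limsup m_n[\|g-z\|]\le L.\tag{9}$$

Put $c_s=\lambda_sw_s/\rho_s=\lambda_s\lambda_{s+1}/\tau_s$. By Lemma 1 and (I),

$$c_s/\tau_s\to1,\qquad c_{s+1}-c_s=o(\rho_s).$$

For any point $p$, the $\varepsilon_s$-subgradient inequality and (3) give

$$w_s(f(x^s)-f(p))\le w_s\varepsilon_s+\rho_sc_s\langle g^s,z^s\rangle+\tfrac12w_s^2L^2+\tfrac12\big(\|y^s-p\|^2-\|y^{s+1}-p\|^2\big).$$

Hence, for every $\theta>0$,

$$(1-\theta)\,m_n[F]\le f(p)-\inf f+m_n[c\langle g,z\rangle]+o(1).\tag{10}$$

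Fix $h>0$ and an integer $N\ge1$, and put $\eta=h/N$ and $\alpha_s=\rho_s/\eta$. After discarding finitely many steps we may assume $\alpha_s\le1$. Let $u_0^s=x^s$ and $\varphi_0^s=F_s$. For $1\le k\le N$, start from $u_k^0=x^0$, $\varphi_k^0=F_0$ and define

$$u_k^{s+1}=(1-\alpha_s)u_k^s+\alpha_su_{k-1}^s,\qquad\varphi_k^{s+1}=(1-\alpha_s)\varphi_k^s+\alpha_s\varphi_{k-1}^s .$$

By convexity, $f(u_k^s)-\inf f\le\varphi_k^s$. Define also

$$v_0^s=z^s,\quad v_k^s=\frac{u_k^s-u_{k-1}^s}\eta,\qquad d_0^s=\frac{\eta(g^s-z^s)}{\tau_s},\quad d_k^s=v_{k-1}^s-v_k^s .$$

For $0\le k\le N$ we then have $u_k^{s+1}=u_k^s-\rho_sv_k^s$ and $v_k^{s+1}=v_k^s+\alpha_sd_k^s$. Thus

$$d_k^{s+1}=(1-\alpha_s)d_k^s+\alpha_sd_{k-1}^s\qquad(1\le k\le N).$$

Since $c_{s+1}/c_s=1+o(\alpha_s)$, for each $\theta\in(0,1)$ and large $s$,

$$c_{s+1}\|d_k^{s+1}\|\le(1-(1-\theta)\alpha_s)\,c_s\|d_k^s\|+(1+\theta)\alpha_sc_s\|d_{k-1}^s\| .$$

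Sum over $s$ and let $\theta\to0$. By induction on $k$ and (9),

$$\limsup m_n[c\|d_k\|]\le\limsup m_n[c\|d_0\|]\le\eta L.\tag{11}$$

Now

$$u_N^s-x^s=\eta\sum_{k=1}^Nv_k^s=hz^s-\eta\sum_{k=1}^N(N-k+1)d_k^s .$$

The $\varepsilon_s$-subgradient inequality at the point $u_N^s$ therefore gives

$$h\langle g^s,z^s\rangle\le\varphi_N^s-F_s+\varepsilon_s+\eta L\sum_{k=1}^N(N-k+1)\|d_k^s\|.\tag{12}$$

To handle $\varphi_N^s-F_s$, put $V_s=\eta\sum_{k=1}^N\varphi_k^s\ge0$. Then $\rho_s(\varphi_N^s-F_s)=V_s-V_{s+1}$. Summing the recursion for $\varphi_k$ gives $m_n[\varphi_k]\le m_n[\varphi_{k-1}]+o(1)$, so $m_n[V]\le h\,m_n[F]+o(1)$. Summation by parts, with $c_s-c_{s-1}=o(\rho_s)$, now yields

$$m_n[c(\varphi_N-F)]\le\theta h\,m_n[F]+o(1)\qquad\text{for every }\theta>0.\tag{13}$$

Multiply (12) by $c_s/h$, average, and use (10), (11) and (13). For $0<\theta<\frac12$ we obtain

$$(1-2\theta)\limsup m_n[F]\le f(p)-\inf f+\frac\kappa h+\frac{N+1}{2N}L^2h .$$

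Let $\theta\to0$, $f(p)\to\inf f$ and $N\to\infty$. The infimum of $\kappa/h+L^2h/2$ over $h>0$ is $L\sqrt{2\kappa}$.

*Lower bound.* Put $r=a/L$. Since $r^2<2\kappa$, we can choose β with $r/2<\beta<\kappa/r$. For large $s$ define

$$\omega_s=\Big(\frac{L-\beta/\tau_s}{r\tau_s}\Big)^{1/2},\qquad q_s=\rho_s\omega_s,\qquad\vartheta_{s+1}=\vartheta_s+q_s,\qquad x^s=re^{i\vartheta_s},$$

with any initial angle. Define $z^s=(x^s-x^{s+1})/\rho_s$ and $g^s=z^s+(z^{s+1}-z^s)/\delta_s$, so that both recursions in (1) hold.

By (I), the ratios $\omega_{s+1}/\omega_s$ and $q_{s+1}/q_s$ are $1+o(\delta_s)$. Also $q_s^2=O(\rho_s\delta_s)=o(\delta_s)$. From

$$z^s=-ir\omega_s\,\frac{\sin(q_s/2)}{q_s/2}\,e^{i(\vartheta_s+q_s/2)}$$

we get $z^{s+1}/z^s=P_se^{i(q_s+q_{s+1})/2}$, with a real factor $P_s=1+o(\delta_s)$. Hence

$$g^s/z^s=1+o(1)+i\tau_s\omega_s(1+o(\delta_s)),$$

where both error terms are real. Since $\delta_s=o(1/\tau_s)$, it follows that

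$$g^se^{-i\vartheta_s}=e^{iq_s/2}\Big(L-\frac{\beta+o(1)}{\tau_s}-i\sqrt{\frac{Lr+o(1)}{\tau_s}}\,\Big),$$

again with real error terms. As $q_s=o(\tau_s^{-1/2})$,

$$|g^s|^2=L^2-\frac{L(2\beta-r)+o(1)}{\tau_s},\qquad L|x^s|-\langle g^s,x^s\rangle=\frac{\beta r+o(1)}{\tau_s}.$$

By the choice of β and (7), $g^s\in\partial_{\varepsilon_s}f(x^s)$ for large $s$. Apply Lemma 4. ∎

The two theorems show exactly how accurately the inner problem has to be solved.

**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, $A=0$ if and only if*

$$\varepsilon_s\to0\qquad\text{and}\qquad\varepsilon_s\rho_s/\delta_s\to0 .$$

*For a fixed error $\varepsilon>0$, we have $A=\varepsilon$ if and only if $\rho_s/\delta_s\to0$.*

For instance, take $\rho_s=(s+2)^{-p}$, $\delta_s=(s+2)^{-q}$ and $\varepsilon_s=(s+2)^{-r}$, with $0<p\le1$, $0<q<1$ and $r>0$. The accuracy is $0$, $\sqrt2L$ or $\infty$, according as $r$ is greater than, equal to, or less than $q-p$.

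## 4. OTHER AVERAGING RULES

One may ask whether the loss is caused by the exponential weights in (1). Every probability measure $K$ on $[0,\infty)$ with finite mean defines an explicit method,

$$x^{s+1}=x^s-\int_{t_s}^{t_{s+1}}\!\!\int g(t-u)\,K(du)\,dt,\tag{14}$$

for which $x^s=\xi(t_s)$ with $y^0=x^0$. Each step is a weighted sum of $g^0,\dots,g^s$.

Fix the steps $w_s$ as in Section 2. For $\varepsilon>0$, let $A_K(\varepsilon)$ be the supremum of $\liminf F_s$ over all dimensions, all convex $f$ bounded below, and all sequences with memory $K$ such that

$$\|g^s\|\le L,\qquad g^s\in\partial_{\varepsilon_s}f(x^s),\qquad\limsup\varepsilon_s\le\varepsilon .$$

Put

$$\Phi(a)=\int(a-L^2u)_+\,K(du).$$

This function is continuous and unbounded, vanishes at $0$, and increases strictly where it is positive. Let $a_K(\varepsilon)$ be the unique solution of $\Phi(a)=\varepsilon$.

**Theorem 3.** *For every $K$ with finite mean,*

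$$A_K(\varepsilon)\ge\tfrac12a_K(\varepsilon),\qquad\liminf_{\varepsilon\to0}\frac{A_K(\varepsilon)}\varepsilon\ge\frac1{K(\{0\})},$$

*where $1/0=\infty$. If $K$ has a nonincreasing density on $(0,\infty)$, with a possible atom at $0$, the constant $\frac12$ can be replaced by $\sqrt3/2$. These bounds already hold for method (14).*

Proof: We first show that $A_K(\varepsilon)\ge a$ whenever $a>0$ and

$$\Psi(a):=a\int\Big(1-\frac{L^2u}{2a}\Big)_+^2K(du)<\varepsilon.\tag{15}$$

Put $\ell=2a/L^2$ and $C(u)=L^2(1-|u|/\ell)_+$. For $u\ge0$ let

$$D_\infty(u)=\int_0^uC(v)\,dv=a-a(1-u/\ell)_+^2 .$$

The Fourier transform of $C$ is nonnegative. Its periodization with period $P>2\ell$ therefore has the expansion

$$\frac{2a}P+\sum_{j\ge1}b_j\cos\omega_ju,\qquad\omega_j=\frac{2\pi j}P,\quad b_j\ge0,\quad\sum_{j\ge1}b_j\le L^2 .$$

The odd periodic function $D_P(u)=\sum_jb_j\omega_j^{-1}\sin\omega_ju$ equals $D_\infty(u)-2au/P$ on $[0,P/2]$. Hence $|D_P|\le a$, and $D_P\to D_\infty$ pointwise on $[0,\infty)$ as $P\to\infty$.

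In $\mathbb C^J=\mathbb R^{2J}$ define

$$g_*(t)=\big(\sqrt{b_j}\,e^{i\omega_jt}\big)_{j\le J},\qquad y_*(t)=\big(i\sqrt{b_j}\,\omega_j^{-1}e^{i\omega_jt}\big)_{j\le J},\qquad f(x)=\max_t\langle g_*(t),x\rangle .$$

The function $f$ is convex and $L$-Lipschitz. Its minimum is $0$, because $g_*$ has mean zero. For every real $h$, the quantity

$$R_*(h)=\langle g_*(t),\xi_*(t-h)\rangle=\int\sum_{j\le J}b_j\frac{\sin\omega_j(h+u)}{\omega_j}\,K(du)$$

does not depend on $t$. Therefore $f(\xi_*(t))=\max R_*$ for all $t$.

Let $J\to\infty$ and then $P\to\infty$. The partial sums converge uniformly to $D_P$. By dominated convergence,

$$R_*(0)\to a-\Psi(a),\qquad R_*(\ell)\to a .$$

Since $|D_P|\le a$, we also have $\max R_*\to a$. By (15), we can choose $P$ and $J$ so that $\max R_*$ is as close to $a$ as we wish and $\max R_*-R_*(0)<\varepsilon$.

Take $g^s$ as in Remark 1, and generate $x^s$ by (14) from $x^0=y_*(0)$. Each $g^s$ is a mean of values of $g_*$, so $\langle g^s,\cdot\rangle\le f$. Thus $g^s\in\partial_{\varepsilon_s}f(x^s)$ with $\varepsilon_s=f(x^s)-\langle g^s,x^s\rangle$. By (6),

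$$f(x^s)\to\max R_*,\qquad\varepsilon_s\to\max R_*-R_*(0)<\varepsilon .$$

This proves that (15) implies $A_K(\varepsilon)\ge a$.

The first bound of the theorem now follows from $\Psi(a)\le\frac12\Phi(2a)$. The second follows from $\Psi(a)/a\to K(\{0\})$ as $a\to0$.

For the last bound put $\gamma=2/\sqrt3$. The function $(\gamma-v)_+-(1-v/2)_+^2$ on $[0,\infty)$ is first positive and then nonpositive, and its integral is zero. Its integral over every interval $[0,V]$ is therefore nonnegative. A measure with a nonincreasing density is a mixture of uniform distributions on such intervals. Taking $v=L^2u/a$ gives $\Psi(a)\le\Phi(\gamma a)$, and an atom at $0$ preserves this inequality. Hence (15) holds whenever $\gamma a<a_K(\varepsilon)$. ∎

Call $K$ *log-convex* if it has a log-convex density on $(0,\infty)$, with a possible atom at $0$. Such a density is nonincreasing, since it is convex and integrable. This class includes the mixtures of exponential distributions, which correspond to combining several averages of type (1).

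**Theorem 4.** *If $K$ is log-convex with finite mean, then every sequence admitted in the definition of $A_K(\varepsilon)$ satisfies $\bar F\le a_K(\varepsilon)$.*

Proof: Put $a=R(0)+\varepsilon$. By Lemma 3 it suffices to show $\Phi(a)\le\varepsilon$. We may assume that $a>0$ and that the density is positive, since for $K=K_0$ we have $a=\varepsilon$.

The function $G=a-D$ is $L^2$-Lipschitz. By Lemma 3,

$$G(u)\ge a-L^2u,\qquad\int G\,dK=\varepsilon,\qquad\int G(h+u)\,K(du)\ge0\quad(h\ge0).\tag{16}$$

The idea is that every tail of $K$ is a nonnegative combination of shifts of $K$. By the last inequality in (16), a tail then makes a nonnegative contribution to $\int G\,dK$. We prove this on a grid.

Fix $\eta>0$ and put $k_j=K([j\eta,(j+1)\eta))$. Log-convexity and the Cauchy–Schwarz inequality give $k_j^2\le k_{j-1}k_{j+1}$; the atom only increases $k_0$. Define $b_1,b_2,\dots$ by

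$$k_i=\sum_{j=1}^ib_jk_{i-j}\qquad(i\ge1).$$

Kaluza's lemma [17] states that all $b_j\ge0$. Indeed $b_1=k_1/k_0$, and induction applies to the identity

$$k_0k_ib_{i+1}=\sum_{j=1}^ib_j\,(k_{i+1}k_{i-j}-k_ik_{i+1-j}).$$

In terms of generating functions, $(1-b(x))k(x)=k_0$. Let $m=\lceil a/(L^2\eta)\rceil\ge1$. Then

$$\sum_{i\ge m}k_ix^i=n(x)k(x),\qquad n(x)=\frac{1-b(x)}{k_0}\sum_{i\ge m}k_ix^i .$$

The coefficients $n_i$ vanish for $i<m$. For $i\ge m$,

$$k_0n_i=k_i-\sum_{j=1}^{i-m}b_jk_{i-j}=\sum_{j=i-m+1}^ib_jk_{i-j}\ge0 .$$

Summing coefficients gives $\sum n_i=\sum_{i\ge m}k_i\le1$.

Rounding $u$ down to the grid changes each integral in (16) by at most $L^2\eta$. Therefore

$$\sum_{i\ge m}k_iG(i\eta)=\sum_in_i\sum_jk_jG(i\eta+j\eta)\ge-L^2\eta .$$

These sums converge absolutely because $K$ has finite mean. Finally,

$$\varepsilon\ge\sum_ik_iG(i\eta)-L^2\eta\ge\sum_{i<m}k_i(a-L^2i\eta)-2L^2\eta\ge\Phi(a)-2L^2\eta .$$

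Letting $\eta\to0$ proves the theorem. ∎

Since $\Phi(a)\ge aK(\{0\})$, Theorems 3 and 4 combine as follows.

**Corollary 2.** *For log-convex $K$ with finite mean and every $\varepsilon>0$,*

$$\frac{\sqrt3}2\,a_K(\varepsilon)\le A_K(\varepsilon)\le a_K(\varepsilon).$$

*Moreover,*

$$\lim_{\varepsilon\to0}\frac{A_K(\varepsilon)}\varepsilon=\frac1{K(\{0\})}.$$

For the density $u^{\alpha-1}e^{-u}/\Gamma(\alpha)$ with $0<\alpha\le1$, the accuracy has exact order $\varepsilon^{1/(1+\alpha)}$ as $\varepsilon\to0$. Every exponent in $[\frac12,1)$ therefore occurs.

By Theorem 3, no fixed kernel has accuracy $O(\varepsilon)$ unless it keeps a positive weight on the current ε-subgradient. Conversely, keeping such a weight repairs method (1). Let $\rho_s/\delta_s\equiv\tau>0$, and move along $kg^s+(1-k)z^s$ with $0<k\le1$, as in quasi-hyperbolic momentum [18]. The proof of Lemma 2, with $y^s=x^s-(1-k)\tau z^s$ and $w_s=\rho_s$, shows that this method has memory $kK_0+(1-k)K_\tau$. Its accuracy is thus at most $\varepsilon/k$, whatever the values of τ and $L$.

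**Remark 2.** Our upper bounds concern weighted means of $f(x^s)$. They therefore also bound $\liminf f(x^s)$ and, by convexity, the limiting values of $f$ at the averaged points. They do not bound $\limsup f(x^s)$. Ratios $\rho_s/\delta_s$ without a limit are not covered. The examples in Theorems 1 and 2 are planar, while the dimension in Theorem 3 depends on $K$, $L$ and ε.
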